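# Momentum improves the learning-curve exponent of full-batch gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi and Li built a dataset on which gradient descent with momentum (GD+M) generalizes better than gradient descent (GD). They traced the gap to early gradients that keep amplifying a shared feature. We show that this mechanism changes the statistical rate in a standard model: logistic regression on noiseless Gaussian data with capacity exponent $\alpha$ and source exponent $r$. For every $\alpha>1$ and $r\in(1/2,1)$, the test error of GD+M is smaller than that of GD by a power of the sample size $N$. The lower bound for GD holds at every stopping time, and for every data-dependent schedule with steps up to a small power of $N$. GD+M can use any constant learning rate at most one, and it fits the training set. For $r\le4/5$ it is minimax optimal up to logarithms. For $r\le1/2$, GD is already minimax optimal, so the threshold $1/2$ is sharp.

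## 1 Introduction

Theory mostly treats momentum as a way to save iterations. In least squares, accelerated methods reach the accuracy of early-stopped GD sooner (Pagliana & Rosasco, 2019). On separable data, GD and GD+M have the same limiting direction (Soudry et al., 2018; Wang et al., 2022). Jelassi & Li (2022) proved that momentum can also improve generalization in full-batch training, through what they call *historical feature amplification*. Their proof uses a purpose-built distribution and a cubic network, and it compares with GD run for a long time at a constant learning rate. This leaves the following question open:

> *In a standard learning problem, can momentum extract more from a fixed sample than GD can with unlimited iterations, a tuned schedule and ideal early stopping?*

We show that it can, even when the training loss is convex. Our contributions are as follows:

– In Section 3, we state a polynomial separation between the learning curves of GD and GD+M, and we locate the threshold at which it appears.

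– In Section 4, we bound the test error of GD from below along its whole trajectory, simultaneously for all schedules below a polynomial cap.

– In Section 5, we analyze the underdamped trajectory of GD+M and show that it attains minimax rates that GD misses.

**About the setting.** We use the source and capacity model of kernel classification (Cui et al., 2023). Inputs are Gaussian with eigenvalues $k^{-\alpha}$. Labels come from a linear teacher $w^*$ whose smoothness is measured by $r$. All examples share the feature $w^*$, and their margins range continuously from order one down to order $1/N$. The two ingredients of Jelassi and Li are therefore present without being planted. For $\alpha=2$ and $r=4/5$, our results read as follows.

**Theorem 1.1 (Informal, GD).** *With its best capped schedule and best stopping time, GD has test error $\tilde\Theta(N^{-1/2})$.*

**Theorem 1.2 (Informal, GD+M).** *GD+M fits the training set and has test error $\tilde O(N^{-8/13})$, which is the minimax rate.*

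**Where does the advantage come from?** The logistic loss resolves margins of size $1/R$ only when the weights have norm about $R$. At that norm, a direction of variance $\lambda$ has curvature about $\lambda/R$. Measure time by the sum of the learning rates. GD needs time $R^3$ to reach norm $R$, because its gradient along $w^*$ fades as the large-margin examples are fitted. By then it has fitted sampling noise in all directions with $\lambda\ge R^{-2}$, however smooth the teacher is. GD+M reaches the same norm in time $R^2$ by coasting on its early gradients. The weak directions have then had much less time to overfit.

### Related work

**Generalization with momentum.** Leclerc & Madry (2020) report that a larger learning rate can replace momentum. Wang et al. (2023) prove that momentum has little effect on SGD with small learning rates. Ghosh et al. (2023) and Phunyaphibarn et al. (2023) connect momentum to flatness. Papazov et al. (2024) show that it can favor sparser solutions in diagonal networks. None of these works gives a separation in learning-curve exponents.

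**Scaling laws.** Momentum can improve the exponents of one-pass SGD on least squares (Ferbach et al., 2025; Bordelon & Mori, 2026; Wang et al., 2026). There the sample limits the number of steps, so speed turns into accuracy. As far as we know, ours is the first improvement in the exponent that survives when GD has unlimited iterations.

In our model, Cui et al. (2023) derived the max-margin exponent $\alpha/(\alpha+2)$ for $r>1/2$, using asymptotic equations outside their proven regime. Wu et al. (2025) and Buna et al. (2026) study early-stopped logistic regression on non-separable distributions.

**Techniques.** We borrow the split comparator of Wu et al. (2024) in Lemma 4.1 and the auxiliary sequence of Ghadimi et al. (2015) in Lemma 5.1. Lemma 4.3 is a leave-out argument in the spirit of Ma et al. (2018).

## 2 Setting and algorithms

**General notations.** Vectors lie in $\ell^2$. We write $w_{\le k}$ for the projection on the first $k$ coordinates and $w_{>k}=w-w_{\le k}$. Let $\Lambda=\log N$. The constants $c,C$ and those hidden by $\lesssim,\asymp$ depend only on the parameters $\alpha,r,b$ below, and $N$ is large in terms of these. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\Lambda$.

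**Data distribution.** Fix $\alpha>1$. Let $\lambda_k=k^{-\alpha}$, $\Sigma=\operatorname{diag}(\lambda_k)$ and $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$. Given a unit vector $\theta$, an example is
$$X=\Sigma^{1/2}\xi,\qquad y=\operatorname{sign}\langle\theta,\xi\rangle,$$
where $\xi$ has independent standard Gaussian coordinates. The teacher is $w^*=\Sigma^{-1/2}\theta$.

Fix $b\ge1$. The teacher has *source exponent* $r>0$ if
$$\|\theta_{>k}\|\le b\lambda_k^r\quad\text{for all }k\ge1.$$
The exponent is *exact* if also $\|\theta_{>k}\|\ge\lambda_k^r/b$ for all $k\ge1$. The usual teacher $\theta_k^2\propto k^{-1-2\alpha r}$ has exact exponent $r$. For $r>1/2$, summing over dyadic blocks gives
$$\|w^*_{>k}\|\lesssim\lambda_k^{r-1/2},\qquad\|w^*\|\asymp1.\tag{1}$$

**Training objective and test error.** Given $N$ independent examples, let $z_i=y_iX_i$. Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over $i$. We set
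$$\widehat L(w)=\hat{\mathbb E}\log\big(1+e^{-\langle w,z_i\rangle}\big),\qquad\mathscr L(w)=\mathbb P\big(y\langle w,X\rangle\le0\big).$$

**Algorithms.** Both algorithms start at $w^{(0)}=0$. With $\nabla_t=\nabla\widehat L(w^{(t)})$ and $g^{(0)}=0$, they are
$$w^{(t+1)}=w^{(t)}-\eta_t\nabla_t,\tag{GD}$$
$$g^{(t+1)}=\gamma g^{(t)}+(1-\gamma)\nabla_t,\qquad w^{(t+1)}=w^{(t)}-\eta g^{(t+1)}.\tag{GD+M}$$
This is the normalization of Jelassi and Li. Each gradient eventually receives total weight $\eta$, so momentum does not increase the effective learning rate.

## 3 Main results

Define
$$e_*(r)=\frac{\alpha r}{1+\alpha r},\qquad e_{\rm GD}=\begin{cases}\alpha/(\alpha+2)&\text{if }\alpha\ge2,\\ 2\alpha r/(4\alpha r+2-\alpha)&\text{if }1<\alpha<2.\end{cases}$$

**Theorem 3.1 (GD).** *Let the teacher have exact source exponent $r\in(1/2,1)$. With probability at least $1-1/N$, simultaneously for all schedules with $0<\eta_t\le N^{(1-r)^2/24}$ and all $T\ge1$, GD satisfies*
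$$\mathscr L(w^{(T)})\ge\tilde\Omega\big(N^{-e_{\rm GD}}\big).$$

The schedule and the stopping time may therefore depend on both the sample and the teacher. The steps may also lie far above the classical stability threshold, which is a constant here.

**Theorem 3.2 (GD+M).** *Let the teacher have source exponent $r>1/2$, and let $\bar r=\min\{r,4/5\}$. Choose any $\eta\in(0,1]$ and set*
$$M=(N/\Lambda^9)^{e_*(\bar r)},\qquad\gamma=1-\eta/M^2.$$
*With probability at least $1-1/N$, for all $T$ with $M^3\le\eta T\le N^{\log N}$, GD+M satisfies*
$$\mathscr L(w^{(T)})\le\tilde O\big(N^{-e_*(\bar r)}\big).$$
*If moreover $\eta T\ge N^3$, it classifies every training example correctly.*

**Proposition 3.3 (Minimax rate).**

*(a) For every $r>0$ and every learning algorithm, some teacher with source exponent $r$ forces test error $\tilde\Omega(N^{-e_*(r)})$ with probability at least $1/2$.*

*(b) For every teacher with source exponent $r\le1/2$, GD with $\eta_t=1$ and a suitable stopping time has test error $\tilde O(N^{-e_*(r)})$ with probability at least $1-1/N$.*

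The separation follows from the inequality
$$e_{\rm GD}<e_*(\bar r)\qquad\text{for all }\alpha>1,\ r\in(1/2,1).$$
For $\alpha\ge2$ this holds because $e_{\rm GD}=e_*(1/2)$. For $\alpha<2$ and $r\le4/5$ it reduces to $r>1/2$. In the remaining case, $e_{\rm GD}\le\frac{2\alpha}{3\alpha+2}<\frac{4\alpha}{4\alpha+5}$. Part (b) with $r=1/2$ also shows that Theorem 3.1 is tight for $\alpha\ge2$.

**Main objects.** Let $\mathfrak S(x)=1/(1+e^x)$. We track the following quantities.

– Time: $\tau_t=\sum_{j<t}\eta_j$, which is $\eta t$ for GD+M.

– Teacher margins: $s_i=|\langle\theta,\xi_i\rangle|=\langle w^*,z_i\rangle$.

– Derivatives: $\ell_i(w)=\mathfrak S(\langle w,z_i\rangle)$ and $\nu(w)=\hat{\mathbb E}\ell_i(w)\le\widehat L(w)$. Thus $\nabla\widehat L=-\hat{\mathbb E}[\ell_iz_i]$.

– Population quantities: $L=\mathbb E\widehat L$, $\bar\nu=\mathbb E\nu$, and the gradient noise $\zeta=\nabla\widehat L-\nabla L$.

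– Norm and angle: $\rho=\|w\|_\Sigma$, and the angle $\psi$ between $\Sigma^{1/2}w$ and $\theta$.

A subscript $t$ on $\nu,\bar\nu,\rho,\psi$ means evaluation at $w^{(t)}$. We have
$$\mathscr L(w)=\psi/\pi,\qquad\|w-\rho w^*\|_\Sigma\le\rho\psi.\tag{2}$$
Finally, for a small constant $c_0$, let
$$\mathcal W_K=\{w:\lambda_K\Lambda\|w_{>K}\|^2\le c_0\}.$$
This class generalizes as if it had dimension $K$ (Lemma D.3).

## 4 Analysis of GD

This section states the steps of Theorem 3.1. The proofs are in Appendix A. Set
$$\bar\eta=N^{(1-r)^2/24},\quad\kappa=C\bar\eta\Lambda,\quad R_1=N^{(1-r)/12},\quad R_*=(N/\Lambda^4)^{\alpha/(\alpha+2)}.$$
The iterate is $w^{(t)}=\sum_ia_iz_i$ with $a_i\ge0$. The total mass of the coefficients is $A_t=\sum_{j<t}\eta_j\nu_j$. The lemmas hold with high probability, for all admissible schedules at once.

**Step 1: Slow growth of the norm.** The norm grows at most like the cube root of time, and stopping very early leaves a large bias.

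**Lemma 4.1.** *If $\kappa\le R\lesssim R_*$ and $\tau_t\lesssim R^3$, then $\|w^{(t)}\|\lesssim R$ and $A_t\lesssim R^2$. There is a constant $C_0$ such that $\kappa\nu_t\le1$ whenever $\tau_t\ge C_0\kappa^3$, and $\nu_t\lesssim\tau_t^{-1/3}$ whenever $C_0\kappa^3\le\tau_t\lesssim R_*^3$.*

**Lemma 4.2.** *If $0<\tau_t\le R_1^3$, then $\psi_t\gtrsim N^{-1/3}$.*

**Step 2: Absorbing noise.** At norm $R$, the coordinates with $\lambda_k\ll R^{-2}$ contain little of the teacher. They are close to a Gaussian vector that does not depend on the schedule.

**Lemma 4.3.** *Fix $R\in[R_1,R_*]$. If $R^3\le\tau_t\le8R^3$, then*
$$\psi_t\gtrsim\Lambda^{-2}\Big(R^{-2r}+\sqrt{R^{2/\alpha-1}/N}\Big).$$

**Step 3: Memorizing the small-margin examples.** At later times, the coefficients $a_i$ concentrate on few examples. The noise in these examples cannot average out.

**Lemma 4.4.** *If $\tau_t\ge R_*^3$, then $\psi_t\ge\tilde\Omega(N^{-\alpha/(\alpha+2)})$.*

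## 5 Analysis of GD+M

This section states the steps of Theorem 3.2. The proofs are in Appendix B. A teacher with exponent $r$ also has exponent $\bar r$, so we assume $r\le4/5$. Set
$$\mu=1-\gamma,\quad Q=M^{1/r}\Lambda^2,\quad\tau_*=MQ,\quad K=\lceil(Q\Lambda)^{1/\alpha}\rceil.$$
These parameters satisfy
$$M^{5/4}\Lambda^2\le Q\le M^2/2,\qquad K\Lambda/N\lesssim1/(M\Lambda^5).\tag{3}$$
With $w^{(-1)}=0$ and $d_t=w^{(t)}-w^{(t-1)}$, define the energy
$$E_t=\widehat L(w^{(t)})+\frac{\gamma\|d_t\|^2}{2\eta\mu},\qquad E_{-1}=E_0=\log2.$$

**Step 1: Amplifying the feature.** The energy limits the speed. The gradients collected before time $M$ suffice to carry the iterate to norm $M$ by time $M^2$.

**Lemma 5.1.** *The energy is non-increasing. For all $u$ and $0\le j\le t$,*
$$\|w^{(t)}-u\|^2+(\tau_t-\tau_j)E_t\lesssim\|w^{(j)}-u\|^2+M^2E_{j-1}+(\tau_t-\tau_j)\widehat L(u).$$

**Lemma 5.2.** *If $\tau_t\le M^3$, then $\|w^{(t)}\|\lesssim\min\{\tau_t/M,M\}$. If also $\tau_t\ge M$, then $\rho_t\asymp\min\{\tau_t/M,M\}$.*

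**Step 2: Damping the oscillations.** The leading coordinates may oscillate strongly. We control them only through the energy and convexity. The weak coordinates are overdamped, which allows a direct bound.

**Lemma 5.3.** *If $\tau_t\le M^3$ and $\lambda_k\le c/(M\Lambda)$, then*
$$\|w^{(t)}_{>k}\|\lesssim M\lambda_k^{r-1/2}+\eta\sum_{j<t}\|\zeta(w^{(j)})_{>k}\|.$$

Low energy makes the gradient noise small. Small noise keeps the iterate close to a multiple of $w^*$, and this lowers the energy further. An induction closes the loop.

**Lemma 5.4.** *At $t_*=\lfloor\tau_*/\eta\rfloor$, we have $E_{t_*-1}\lesssim1/M$ and $\|w^{(t_*)}-\rho_{t_*}w^*\|^2\lesssim Q$.*

**Step 3: Fitting the remaining examples.** A correction of squared norm $\tilde O(Q)\ll M^2$ fits the whole sample, so further training does little harm.

**Lemma 5.5.** *If $M^3\le\tau_T\le N^{\log N}$, then $E_T\le\tilde O(Q/\tau_T)$ and $\|w^{(T)}-\rho_{t_*}w^*\|^2\le\tilde O(Q)$.*

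## 6 Discussion

Historical feature amplification needs neither non-convexity nor a planted dataset, and it can make a suboptimal estimator minimax optimal. Our results concern linear predictors on Gaussian features, not trained hidden layers. As in Jelassi & Li (2022), the momentum is polynomially close to one and the horizon is quasi-polynomial. The finite horizon reconciles Theorem 3.2 with the common limiting direction of the two algorithms.

Two questions remain. First, Theorem 3.1 does not cover arbitrarily large steps. We expect that a single step of size about $M$ could imitate the amplification. What we prove is that any such imitation needs polynomially large steps. Second, the value $4/5$ comes from bounding the energy by its initial value during coasting, and it may not be the true limit.

## References

- Bordelon, B. and Mori, F. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
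- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
- Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- Buna, A., Liu, S. X., and Rebeschini, P. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
- Cui, H., Loureiro, B., Krzakala, F., and Zdeborová, L. Error scaling laws for kernel classification under source and capacity conditions. *Mach. Learn.: Sci. Technol.*, 2023.
- Ferbach, D., Everett, K., Gidel, G., Paquette, E., and Paquette, C. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.
- Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.
- Ghosh, A., Lyu, H., Zhang, X., and Wang, R. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. arXiv:2302.00849, 2023.
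- Jelassi, S. and Li, Y. Towards understanding how momentum improves generalization in deep learning. *ICML*, 2022.
- Leclerc, G. and Madry, A. The two regimes of deep network training. arXiv:2002.10376, 2020.
- Ma, C., Wang, K., Chi, Y., and Chen, Y. Implicit regularization in nonconvex statistical estimation. *ICML*, 2018.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Pagliana, N. and Rosasco, L. Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*, 2019.
- Papazov, H., Pesme, S., and Flammarion, N. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.
- Phunyaphibarn, P., Lee, J., Wang, B., Zhang, H., and Yun, C. Gradient descent with Polyak's momentum finds flatter minima via large catapults. arXiv:2311.15051, 2023.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
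- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, B., Meng, Q., Zhang, H., Sun, R., Chen, W., Ma, Z.-M., and Liu, T.-Y. Does momentum change the implicit regularization on separable data? *NeurIPS*, 2022.
- Wang, J.-N., Huang, Z., Li, K., Wang, Z., and Wu, L. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
- Wang, R., Malladi, S., Wang, T., Lyu, K., and Li, Z. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196, 2023.
- Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. Large stepsize gradient descent for logistic loss. *COLT*, 2024.
- Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.

## A Learning with GD

The proofs use the lemmas of Appendix D. Each random event below fails with probability $O(N^{-2})$ and does not depend on the learning rates. We use $O(\Lambda)$ such events and work on their intersection.

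### A.1 Growth of the norm

**Proof of Lemma 4.1.** Lemma D.1(a) gives $\eta_j\|\nabla_j\|^2\lesssim\bar\eta\Lambda\nu_j^2$. By Lemma D.1(b), if the constant in $\kappa$ is large, then
$$\eta_j\|\nabla_j\|^2\le2\kappa\,\hat{\mathbb E}[\ell_is_i]+\nu_j.$$
Let $u=(R+\kappa)w^*$. Convexity gives
$$\langle\nabla_j,u-w^{(j)}\rangle\le\widehat L(Rw^*)-\widehat L(w^{(j)})-\kappa\,\hat{\mathbb E}[\ell_is_i].$$
Therefore
$$\|w^{(j+1)}-u\|^2\le\|w^{(j)}-u\|^2-\eta_j\widehat L(w^{(j)})+2\eta_j\widehat L(Rw^*).$$
Sum over $j<t$ and use $\widehat L(Rw^*)\lesssim1/R$. This gives $\|w^{(t)}\|\lesssim R$ and $A_t\le\sum_{j<t}\eta_j\widehat L(w^{(j)})\lesssim R^2$.

Now let $C_0\kappa^3\le\tau_t\lesssim R_*^3$ and take $R=\tau_t^{1/3}$. Some $j<t$ has $\widehat L(w^{(j)})\lesssim\tau_t^{-1/3}$, which is at most $1/\kappa$ for large $C_0$.

From a point with loss at most $1/\kappa$, a step changes each margin by at most $\bar\eta\nu_j\max_i\|z_i\|^2\le1/2$. Along this step the Hessian has norm at most $e^{1/2}\nu_j\max_i\|z_i\|^2\le1/\bar\eta$. Hence the loss never increases again, which proves the remaining claims. ∎

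**Proof of Lemma 4.2.** Write $w=w^{(t)}$ and $\tau=\tau_t$. Lemmas 4.1 and D.4 give $\nu_j\gtrsim1/R_1$ for $j\le t$. Lemma D.1(b) then gives $\langle w,w^*\rangle\gtrsim\tau/R_1^2$. By Lemma D.1(c), $\|w_{>k}\|\lesssim\tau\sqrt{\lambda_k\Lambda}$ for $k\le N$. Thus
$$\tau/R_1^2\lesssim\|w\|\lesssim\rho/\sqrt{\lambda_k}+\tau\sqrt{\lambda_k\Lambda}.$$
Taking $\lambda_k\asymp R_1^{-4}\Lambda^{-2}$ yields $\rho\gtrsim\tau/(R_1^4\Lambda)$. By (2), for every $k\le N$,
$$\psi\ge\|\theta_{>k}\|-\|w_{>k}\|_\Sigma/\rho\ge\lambda_k^r/b-C\lambda_kR_1^4\Lambda^{3/2}.$$
Now take $\lambda_k^{1-r}\asymp R_1^{-4}\Lambda^{-2}$, so that $\lambda_k=\tilde\Theta(N^{-1/3})$. Then $\psi\ge\tilde\Omega(N^{-r/3})\gtrsim N^{-1/3}$. ∎

### A.2 Absorbing noise

**Proof of Lemma 4.3.** In this proof, let
$$K=\lceil(R\Lambda)^{2/\alpha}\rceil,\qquad B=\|\theta_{>K}\|,\qquad V=\lambda_K\sqrt{KR^3/N}.$$
Then $\lambda_K\asymp(R\Lambda)^{-2}$, $B\asymp(R\Lambda)^{-2r}$ and $KR\lesssim N$. Since $\kappa^2\asymp\Lambda^2R_1^{1-r}$, we also have $\kappa^2\le BR^2$. It suffices to prove $\psi_t\gtrsim B+V$.

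*Decoupling the tail.* Let $\theta'=\theta_{\le K}/\|\theta_{\le K}\|$. Let $U$ be the rotation of the plane spanned by $\theta,\theta'$ that maps $\theta$ to $\theta'$, extended by the identity. The vectors $\Sigma^{1/2}Uy_i\xi_i$ form a signed sample for the teacher $w^\circ=\Sigma^{-1/2}\theta'$, with the same margins $s_i$.

Split them as $z_i'+n_i$, where $z_i'$ contains the first $K$ coordinates. The $n_i$ are independent $\mathcal N(0,\Sigma_{>K})$ vectors, independent of all the $z_i'$. Since $U-I$ has rank two and norm at most $2B$, with high probability
$$\|z_{i,\le K}-z_i'\|\lesssim B\sqrt\Lambda,\qquad\|z_{i,>K}-n_i\|\lesssim B\sqrt{\lambda_K\Lambda}\qquad\text{for all }i.\tag{4}$$

*A reference flow.* Let $w'(\tau)=\sum_ia_i'(\tau)z_i'$ be gradient flow from zero on the data $z_i'$. Primes denote its derivatives, mass and loss, so that $\dot a_i'=\ell_i'/N$. Convexity gives
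$$\tfrac{d}{d\tau}\|w'-u\|^2\le2\widehat L'(u)-2\widehat L'(w').$$
For $1\le\tau\le8R^3$, integrate up to $\tau$ with the fixed comparator $u=\tau^{1/3}w^\circ$. This shows that $A'(\tau)\lesssim\tau^{2/3}$ and that $\|w'\|\lesssim\tau^{1/3}$ on $[0,\tau]$. As $a_i'\le\tau/N$, we get $\|a'\|^2\lesssim R^5/N$ on $[0,8R^3]$.

Lemma D.4, applied to the rotated sample, gives $\nu'\gtrsim1/R$. So $A'\gtrsim R^2$ for $\tau\ge R^3$, while $\sum_ia_i's_i=\langle w',w^\circ\rangle\lesssim R$. Half of the mass therefore lies on examples with $s_i\lesssim1/R$, and there are $O(N/R)$ of these. By Cauchy–Schwarz, $\|a'\|^2\asymp R^5/N$ on $[R^3,8R^3]$.

Let $\Xi(\tau)=\sum_ia_i'(\tau)n_i$. Given the $z_i'$, its law is $\mathcal N(0,\|a'(\tau)\|^2\Sigma_{>K})$. We claim that
$$\sup_{\tau\le8R^3}\|\Xi(\tau)\|\lesssim\frac{RV}{\sqrt{\lambda_K}},\qquad\inf_{R^3\le\tau\le8R^3}\ \inf_{x\in\mathbb R}\|\Xi(\tau)-xw^*_{>K}\|_\Sigma\gtrsim RV.\tag{5}$$
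The first bound uses $\operatorname{tr}\Sigma_{>K}\lesssim K\lambda_K$. For the second, project $\Sigma^{1/2}\Xi$ on the vectors supported in $\{K+1,\dots,2K\}$ and orthogonal to $\theta$. This subspace has dimension at least $K-1$, and the covariance on it is at least $\|a'\|^2\lambda_{2K}^2I$.

At a fixed time, both bounds fail with probability $O(e^{-cK})$, and $K\ge N^c$. Since $\Xi$ is $O(\sqrt\Lambda)$-Lipschitz, a union bound over a grid of mesh $N^{-3}$ proves (5).

*Comparing GD with the flow.* Fix any schedule, and let $w(\tau)$ interpolate the iterates linearly. Integrals and suprema below are over $[0,\tau_t]$. For $\tau\in[\tau_j,\tau_{j+1})$, put $\ell_i=\ell_i(w^{(j)})$, $\nu=\nu_j$ and
$$\Delta=w(\tau)_{\le K}-w'(\tau),\qquad\delta_i=\langle w^{(j)},z_i\rangle-\langle w'(\tau),z_i'\rangle.$$
Since $|\mathfrak S'|\le\mathfrak S$, we can write $\ell_i-\ell_i'=-q_i\delta_i$ with $0\le q_i\le\min\{1,\ell_i+\ell_i'\}$. Hence $\int\hat{\mathbb E}q_i\lesssim R^2$, and Lemma D.1(c) gives
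$$\int\big\|\hat{\mathbb E}[q_iz_{i,>K}z_{i,>K}^\top]\big\|\lesssim\lambda_K(\Lambda R^2+R^3K/N)\lesssim1/\Lambda.\tag{6}$$

We have $\delta_i=\langle\Delta,z_i'\rangle+\varepsilon_i$, where
$$\varepsilon_i=\langle w^{(j)}-w(\tau),z_i\rangle+\langle w(\tau),z_{i,\le K}-z_i'\rangle+\langle w(\tau),z_{i,>K}\rangle.$$
Let $W=\sup\|w(\tau)_{>K}\|$. The three terms contribute to $\int\hat{\mathbb E}[q_i\varepsilon_i^2]$ as follows.

- The first term is at most $\kappa\nu$ in absolute value. By Lemma 4.1, times up to $2C_0\kappa^3$ contribute $O(\kappa^4)$. On a later interval $[x,2x]$, we have $\nu^2\lesssim x^{-2/3}$ and $\int(\nu+\nu')\lesssim x^{2/3}$. These intervals contribute $O(\kappa^2\Lambda)=O(\kappa^4)$ in total.
- The second term contributes $O(B^2\Lambda R^4)$, by (4) and $\|w(\tau)\|\lesssim R$.
- The third term contributes $O(W^2/\Lambda)$, by (6).

Next, $\dot\Delta=-\hat{\mathbb E}[q_i\delta_iz_i']+\hat{\mathbb E}[\ell_i(z_{i,\le K}-z_i')]$, so
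$$\tfrac{d}{d\tau}\|\Delta\|^2\le-\hat{\mathbb E}[q_i\delta_i^2]+\hat{\mathbb E}[q_i\varepsilon_i^2]+CB\sqrt\Lambda\,\nu\|\Delta\|.$$
Integrate, use $\int\nu\lesssim R^2$ and $\kappa^2\le BR^2$, and absorb $\sup\|\Delta\|$ by Young's inequality. We obtain
$$\int\hat{\mathbb E}[q_i\delta_i^2]\lesssim B^2\Lambda R^4+W^2/\Lambda.\tag{7}$$

The tail satisfies
$$w(\tau)_{>K}-\Xi(\tau)=-\int_0^\tau\hat{\mathbb E}[q_i\delta_iz_{i,>K}]+\sum_ia_i'(\tau)(z_{i,>K}-n_i).$$
By Cauchy–Schwarz, (4), (6) and (7), the right side has norm $O(BR^2+W/\Lambda)$. It follows that $W\lesssim\sup\|\Xi\|+BR^2$. Using (5) and multiplying by $\sqrt{\lambda_K}$, we get
$$\|w^{(t)}_{>K}-\Xi(\tau_t)\|_\Sigma\lesssim R(B+V)/\Lambda.$$

*Conclusion.* Lemmas 4.1 and D.4 give $\rho_t\asymp R$. By (2),
$$\psi_t\ge\|\Xi(\tau_t)/\rho_t-w^*_{>K}\|_\Sigma-C(B+V)/\Lambda.$$
By (5), the first term is at least $\max\{cV,\,B-CV\}\gtrsim B+V$. ∎

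### A.3 Memorization

**Proof of Lemma 4.4.** Lemmas 4.1 and D.4 give $\nu_j\gtrsim1/R_*$ while $\tau_j\le R_*^3$. Hence $A:=A_t\gtrsim R_*^2$.

For any $w$, let $m_i=\langle w,z_i\rangle$ and $m=\max\{0,\min_im_i\}$. Rescaling $w$ to norm $R_*$ in Lemma D.4 shows that $m\le2\|w\|/R_*$. Also $N\nu(w)\ge e^{-m}/2$. An example with $m_i>m+\Lambda$ therefore satisfies
$$\ell_im_i\le(m+\Lambda)e^{-m}/N\le2(m+\Lambda)\nu(w).$$
It follows that $\hat{\mathbb E}[\ell_im_i]\le3(m+\Lambda)\nu(w)$, and so
$$\|w^{(j+1)}\|^2-\|w^{(j)}\|^2\lesssim\eta_j\nu_j\big(\|w^{(j)}\|/R_*+\Lambda+\kappa\nu_j\big).$$
By Lemma 4.1, $\sum_{j<t}\eta_j\kappa\nu_j^2\lesssim\kappa^3+A\lesssim A$. So $W=\max_{j\le t}\|w^{(j)}\|$ satisfies $W^2\lesssim A(W/R_*+\Lambda)$. This gives $W\lesssim A\sqrt\Lambda/R_*$.

Since $\sum_ia_is_i=\langle w^{(t)},w^*\rangle\lesssim W$, half of the mass lies on examples with $s_i\le s_0:=\Lambda/R_*$. Take $v$ from Lemma D.5, supported on the first $J\asymp N\Lambda^2/R_*$ coordinates. Then
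$$A/4\le\langle v,w^{(t)}\rangle=\langle v,w^{(t)}-\rho_tw^*\rangle\le\rho_t\psi_t/\lambda_J.$$
As $\rho_t\le W$, we conclude that $\psi_t\gtrsim\lambda_JR_*/\sqrt\Lambda=\tilde\Omega(N^{-\alpha/(\alpha+2)})$. ∎

### A.4 Proof of Theorem 3.1

We have $e_{\rm GD}\ge\alpha/(\alpha+2)>1/3$. So Lemmas 4.2 and 4.4 cover the times $\tau_T\le R_1^3$ and $\tau_T\ge R_*^3$. For the remaining times, apply Lemma 4.3 with each $R=2^jR_1\le R_*$.

If $\alpha\ge2$, the second term in that lemma is non-increasing in $R$. It is therefore at least $N^{-\alpha/(\alpha+2)}$. If $\alpha<2$, the first term decreases and the second increases. They meet at $R^{4r+2/\alpha-1}=N$, where both equal $N^{-e_{\rm GD}}$. ∎

## B Learning with GD+M

### B.1 Amplifying the feature

**Proof of Lemma 5.1.** The update is $d_{t+1}=\gamma d_t-\eta\mu\nabla_t$. Hence
$$\eta\mu\langle\nabla_t,d_{t+1}\rangle\le\tfrac\gamma2\|d_t\|^2-\big(1-\tfrac\gamma2\big)\|d_{t+1}\|^2.$$
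Since $\widehat L$ is $\frac12$-smooth and $\eta\le1$, this yields
$$E_{t+1}\le E_t-\tfrac3{4\eta}\|d_{t+1}\|^2.\tag{8}$$

Let $p_t=w^{(t)}+\gamma d_t/\mu$, so that $p_{t+1}=p_t-\eta\nabla_t$. Write $\widehat L_t=\widehat L(w^{(t)})$. Convexity gives $\langle\nabla_t,w^{(t)}-u\rangle\ge\widehat L_t-\widehat L(u)$ and $\langle\nabla_t,d_t\rangle\ge\widehat L_t-\widehat L_{t-1}$. Smoothness and nonnegativity give $\|\nabla_t\|^2\le\widehat L_t$. As $\eta/\mu=M^2$,
$$\|p_{t+1}-u\|^2+2\gamma M^2\widehat L_t\le\|p_t-u\|^2+2\gamma M^2\widehat L_{t-1}-\eta\widehat L_t+2\eta\widehat L(u).$$
Sum this from $j$ to $t-1$. By (8), the kinetic part of $\eta\sum_{i=j}^{t-1}E_i$ is at most $M^2E_{j-1}$. Finally, $\|p_i-w^{(i)}\|^2\le2M^2E_i$ for every $i$, and $E_t\le E_i$ for $i\le t$. The claim follows. ∎

**Proof of Lemma 5.2.** The bound $E_t\le\log2$ gives $\|d_t\|\le2\eta/M$, so $\|w^{(t)}\|\le2\tau_t/M$. Lemma 5.1 with $j=0$ and $u=Mw^*$ gives $\|w^{(t)}\|\lesssim M$.

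Unrolling the update,
$$\langle w^{(t)},w^*\rangle=\eta\sum_{j<t}(1-\gamma^{t-j})\,\hat{\mathbb E}[\ell_i(w^{(j)})s_i],$$
and every term is nonnegative. If $\tau_j\le M/4$, then $\|w^{(j)}\|\le1/2$. Lemma D.1(a) then gives $\nu_j\ge1/4$, and Lemma D.1(b) gives $\hat{\mathbb E}[\ell_is_i]\gtrsim1$. For such $j$ and $\tau_t\ge M$, we have $1-\gamma^{t-j}\gtrsim\min\{1,\tau_t/M^2\}$. Hence
$$\min\{\tau_t/M,M\}\lesssim\langle w^{(t)},w^*\rangle\le\rho_t/\lambda_k+\|w^{(t)}\|\,\|w^*_{>k}\|.$$
By (1), the last term can be absorbed when $k$ is a large constant. ∎

### B.2 Damping the oscillations

**Proof of Lemma 5.3.** Fix a coordinate $l>k$ and let $x_j=w_l^{(j)}$. By Lemma D.2,
$$x_{j+1}=x_j+\gamma(x_j-x_{j-1})-\varepsilon_jx_j+\eta\mu F_j,$$
where
$$\varepsilon_j=\eta\mu\lambda_l\phi(\rho_j),\qquad F_j=\lambda_lw_l^*/\sqrt{2\pi}-\zeta_l(w^{(j)}).$$
We treat the $\varepsilon_j$ as given coefficients of a linear recursion. Lemma 5.2 gives $1/M\lesssim\phi(\rho_j)\lesssim\min\{1,M/\tau_j\}+1/M$. Therefore, for $j\le t$,
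$$\sum_{i\le j}(1-\mu/2)^{j-i}\varepsilon_i\le C\mu\lambda_lM\Lambda\le\mu/2.\tag{9}$$

*Unforced solutions stay positive.* Consider a solution with $F=0$ that starts from two values $0<x_{i-1}\le x_i$. Its relative decrease $q_j=1-x_j/x_{j-1}$ satisfies
$$q_{j+1}=\frac{\gamma q_j}{1-q_j}+\varepsilon_j.$$
While $q_j\le\mu/2$, the positive parts obey $q_{j+1}^+\le(1-\mu/2)q_j^++\varepsilon_j$. By (9) and induction, $q_j\le\mu/2$ up to time $t$. So the solution stays positive.

*The forced solution.* Write $x_t=\sum_{j<t}\Gamma(t,j)F_j$. The response $\Gamma(\cdot,j)$ begins with the values $0$, $\eta\mu$ and $\eta\mu(1+\gamma-\varepsilon_{j+1})$, so it stays positive. Each of its increments is then at most $\gamma$ times the previous one. Thus $0\le\Gamma\le\eta$.

Let $\chi$ be the unforced solution with $\chi_{-1}=\chi_0=1$. Then $1-\chi$ solves the recursion with forcing $\lambda_l\phi(\rho_j)$, so
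$$\sum_j\Gamma(t,j)\lambda_l\phi(\rho_j)=1-\chi_t\le1.$$
Hence $\sum_j\Gamma(t,j)\lambda_l\lesssim M$, and the teacher contributes $O(M|w_l^*|)$ to coordinate $l$. Each noise vector $\zeta(w^{(j)})_{>k}$ is multiplied by a diagonal operator of norm at most $\eta$. The claim follows from (1). ∎

**Proof of Lemma 5.4.** For a constant $C_1\ge2$ chosen below, we prove by induction on $t\le t_*$ that
$$w^{(t)}\in\mathcal W_K,\qquad1+ME_t\le C_1(\tau_*/\tau_t)^4.\tag{10}$$
The case $t=0$ is trivial. Assume (10) at all earlier times. Hidden constants in this proof do not depend on $C_1$.

*The energy controls the angle.* Suppose that $w^{(j)}\in\mathcal W_K$ and $\tau_j\ge M$, and let $Y=\rho_j\psi_j$. If $Y\ge2$, Lemmas D.2 and D.3 give
$$\psi_j\lesssim\hat{\mathbb P}\big(\langle w^{(j)},z_i\rangle\le1-Y\big)+K\Lambda/N\lesssim E_j/Y+1/M.$$
Multiply by $\rho_jY$ and use $\rho_j\lesssim M$. In all cases,
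$$(\rho_j\psi_j)^2\lesssim1+\rho_jE_j.\tag{11}$$

*The angle controls the noise.* Lemma D.2 and (11) give $\bar\nu_j\lesssim(1+\sqrt{\rho_jE_j})/\rho_j$. Together with Lemma 5.2, this yields, for $j<t$,
$$\bar\nu_j\lesssim\begin{cases}1&\text{if }\tau_j\le M,\\ (M/\tau_j)^{1/2}&\text{if }M\le\tau_j\le M^2,\\ \sqrt{C_1}\,(\tau_*/\tau_j)^2/M&\text{if }\tau_j\ge M^2.\end{cases}$$
Consequently,
$$\eta\sum_{j<t}\sqrt{\bar\nu_j}\lesssim M^{7/4}+C_1^{1/4}M^{1/2}Q\Lambda\lesssim C_1^{1/4}M^{1/2}Q\Lambda.$$
The last step uses $Q\ge M^{5/4}$, which holds because $r\le4/5$. Lemma D.6 and (3) now give, for $k\le K$ and large $N$,
$$\eta\sum_{j<t}\|\zeta(w^{(j)})_{>k}\|\le CC_1^{1/4}\sqrt{\lambda_k}\,Q/\Lambda\le\sqrt{\lambda_k}\,Q.$$

*The noise controls the tail.* Apply Lemma 5.3 and use $M\le Q^r$. For $j\le t$, $k\le K$ and $\lambda_k\le c/(M\Lambda)$,
$$\sqrt{\lambda_k}\,\|w^{(j)}_{>k}\|\lesssim(\lambda_kQ)^r+\lambda_kQ.\tag{12}$$
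At $k=K$ we have $\lambda_KQ\le1/\Lambda$, so $\lambda_K\Lambda\|w^{(t)}_{>K}\|^2\lesssim\Lambda^{1-2r}$. Since $r>1/2$, this proves $w^{(t)}\in\mathcal W_K$.

Now bound the first $k$ coordinates of $w^{(j)}-\rho_jw^*$ by (2) and (11), and the others by (1) and (12). For $j\le t$ with $\tau_j\ge M^2$, and for $1/Q\le\lambda_k\le c/(M\Lambda)$, we get
$$\|w^{(j)}-\rho_jw^*\|^2\lesssim\frac{1+ME_j+(\lambda_kQ)^2}{\lambda_k}.\tag{13}$$

*The distance controls the energy.* If $\tau_t\le\tau_*M^{-1/4}$, the energy bound in (10) follows from $E_t\le\log2$. Otherwise $\tau_t\ge M^2\Lambda^2$, by (3).

Take $j=\lfloor t/2\rfloor+1$, so that $j-1\ge t/3$ and $t-j\ge t/3$. For a large constant $D$, choose $k$ with $\lambda_k\asymp DM/\tau_t$. This $k$ is admissible in (13). Apply Lemma 5.1 with $u=\rho_jw^*$, for which $\widehat L(u)\lesssim1/M$. We obtain
$$1+ME_t\le C(D^{-1}+\Lambda^{-2})(1+ME_{j-1})+CD(\tau_*/\tau_t)^2,$$
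with $C$ independent of $D$. By induction, $1+ME_{j-1}\le81C_1(\tau_*/\tau_t)^4$. Choose $D$ so that $81C(D^{-1}+\Lambda^{-2})\le1/2$, and then choose $C_1\ge2CD$. This proves (10).

The lemma follows from (10) at $t_*-1$ and from (13) at $t_*$ with $\lambda_k\asymp1/Q$. ∎

### B.3 Fitting the remaining examples

**Proof of Lemma 5.5.** Take $v$ from Lemma D.5 with $s_0=\Lambda^3/M$. It is supported on the first $J=\tilde O(M^{1/(\alpha r)})$ coordinates, so $\|v\|^2\le1/\lambda_J=\tilde O(Q)$.

Let $u=\rho_{t_*}w^*+2\Lambda^2v$. Examples with $s_i\le s_0$ have margin at least $\frac32\Lambda^2$ under $u$. The others have margin at least $c\Lambda^3-\frac12\Lambda^2$. Hence $\widehat L(u)\le N^{-\log N}$. Lemmas 5.1 and 5.4 give
$$\|w^{(T)}-u\|^2+(\tau_T-\tau_*)E_T\le\tilde O(Q).$$
Both claims follow, since $\tau_T\ge M^3\ge2\tau_*$. ∎

### B.4 Proof of Theorem 3.2

By Lemma 5.5 and (1), for every $k$,
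$$\lambda_k\Lambda\|w^{(T)}_{>k}\|^2\lesssim\tilde O(\lambda_kQ)+\Lambda(\lambda_kQ)^{2r}.$$
Thus $w^{(T)}\in\mathcal W_{K'}$ for $K'=\lceil K\Lambda^C\rceil$. Lemma D.3 gives
$$\mathscr L(w^{(T)})\lesssim\hat{\mathbb P}\big(\langle w^{(T)},z_i\rangle\le1\big)+K'\Lambda/N\lesssim E_T+K'\Lambda/N=\tilde O(1/M).$$
If $\tau_T\ge N^3$, then $N\widehat L(w^{(T)})\le\tilde O(M^2/N^2)<\log2$. So every training margin is positive. ∎

## C Proof of Proposition 3.3

**(a)** Let $K=\lceil(CN\Lambda)^{1/(1+\alpha r)}\rceil$ and $\varepsilon=\lambda_K^r$. For $\omega\in\{\pm1\}^K$, the vector
$$\theta_\omega=\big(\sqrt{1-\varepsilon^2},\ \varepsilon\omega/\sqrt K,\ 0,\dots\big)$$
has source exponent $r$. The Gilbert–Varshamov bound gives $e^{cK}$ such teachers that pairwise disagree with probability $\gtrsim\varepsilon$. Draw one of them uniformly.

The inputs are independent of $\omega$. Each label differs from the sign of the first coordinate with probability at most $\varepsilon$. The mutual information between $\omega$ and the sample is therefore $O(N\varepsilon\log(1/\varepsilon))$, which is at most $cK/4$ for large $C$. By Fano's inequality, every estimate of $\omega$ fails with probability at least $1/2$. A classifier with error below a small multiple of $\varepsilon$ would identify $\omega$, and $\varepsilon=\tilde\Theta(N^{-e_*(r)})$.

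**(b)** Let $R=N^{e_*(r)}$, $K=\lceil(R\Lambda)^{1/(\alpha r)}\rceil$ and $u=Rw^*_{\le K}$. The variables $R\langle\theta_{>K},\xi_i\rangle$ are Gaussian with standard deviation at most $b/\Lambda$. With high probability, $\langle u,z_i\rangle\ge Rs_i-1$ for all $i$, so $\widehat L(u)\lesssim1/R$. A dyadic sum gives $\|u\|^2\lesssim R^2\lambda_K^{2r-1}\Lambda\lesssim1/\lambda_K$.

GD with unit steps on a $\frac12$-smooth convex function satisfies
$$\|w^{(T)}-u\|^2+2T\widehat L(w^{(T)})\le\|u\|^2+2T\widehat L(u).$$
At $T=\lceil R/\lambda_K\rceil$ this gives $\widehat L(w^{(T)})\lesssim1/R$ and $\|w^{(T)}\|^2\lesssim1/\lambda_K$. So $w^{(T)}\in\mathcal W_{K'}$ for some $K'=\tilde O(K)$. Lemma D.3 bounds the test error by $\tilde O(1/R+K/N)=\tilde O(1/R)$. ∎

## D Useful lemmas

### D.1 Standard tools

We use four published results.

**(T1)** A matrix with $m$ independent $\mathcal N(0,S)$ rows has operator norm at most $\sqrt{\operatorname{tr}S}+\|S\|^{1/2}(\sqrt m+x)$ with probability at least $1-e^{-x^2/2}$. This is Chevet's inequality combined with Gaussian concentration (Vershynin, 2018).

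**(T2)** For a class of sets of VC dimension $D\ge1$, with probability at least $1-N^{-2}$, every set $A$ in the class satisfies $\mathbb P(A)\le2\hat{\mathbb P}(A)+CD\Lambda/N$ (Boucheron et al., 2005).

**(T3)** Suppose that $f_i(x)-f_i(x')\le\|\varphi_i(x)-\varphi_i(x')\|$ for all $i,x,x'$, where the $\varphi_i$ are vector-valued. With independent uniform signs $\epsilon$, we then have $\mathbb E\sup_x\sum_i\epsilon_if_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,k}\epsilon_{ik}\varphi_i(x)_k$ (Maurer, 2016).

**(T4)** For a separable class of functions with $|f|\le1$ and $\mathbb Ef^2\le v$, let $Z=\sup_f|(\hat{\mathbb E}-\mathbb E)f|$. Then $Z\lesssim\mathbb EZ+\sqrt{vx/N}+x/N$ with probability at least $1-e^{-x}$ (Bousquet, 2002).

For fixed parameters, each random statement below holds with probability $1-O(N^{-2})$.

### D.2 Basic estimates

**Lemma D.1.**

*(a) We have $\max_i\|z_i\|^2\lesssim\Lambda$ and $\|\hat{\mathbb E}z_iz_i^\top\|\le2$. In particular, $\widehat L$ is $\frac12$-smooth.*

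*(b) For all $s>0$, $\hat{\mathbb P}(s_i\le s)\lesssim s+\Lambda/N$. Consequently, $\hat{\mathbb E}\log(1+e^{-Rs_i})\lesssim1/R$ for $0<R\le N/\Lambda$, and every $w$ satisfies $\nu^2\lesssim\hat{\mathbb E}[\ell_is_i]+\nu\Lambda/N$.*

*(c) For all $1\le k\le N$ and $q\in[0,1]^N$,*
$$\big\|\hat{\mathbb E}[q_iz_{i,>k}z_{i,>k}^\top]\big\|\lesssim\lambda_k\big(\Lambda\,\hat{\mathbb E}q_i+k/N\big).$$

*Proof.* The labels do not affect (a) or (c). Part (a) follows from (T1).

For (c), apply (T1) to every $k$ and every set of $m$ rows, with $x^2=Cm\Lambda$ and $\operatorname{tr}\Sigma_{>k}\lesssim k\lambda_k$. This proves the bound for weights in $\{0,1\}$. General weights follow from $q_i=\int_0^1\mathbf 1\{q_i>x\}\,dx$.

The first claim in (b) is Bernstein's inequality at dyadic values of $s$. The second follows by integration by parts. For the third, note that $\nu\lesssim\hat{\mathbb E}[\ell_is_i]/s+s+\Lambda/N$ for all $s>0$, and take $s$ to be a small multiple of $\nu$. ∎

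**Lemma D.2.** *Let $z=yX$ be a fresh example. For $w\ne0$, we have $\mathbb P(\langle w,z\rangle\le-\rho\psi)\gtrsim\psi$ and $\bar\nu(w)\lesssim\psi+1/\rho$. For all $w$,*
$$\nabla L(w)=\phi(\rho)\Sigma w-\Sigma w^*/\sqrt{2\pi},\qquad\text{where }\phi(\rho)\asymp1/(1+\rho).$$

*Proof.* We have $\langle w,z\rangle=\rho(s\cos\psi+g\sin\psi)$, where $s$ is half-normal and $g$ is an independent standard Gaussian. For the first claim, use the event $\{s\le\psi,\ g\le-4\}$ if $\psi\le\pi/2$, and the event $\{s\ge4,\ g\le-4\}$ otherwise. The second claim follows from $\bar\nu\le\psi/\pi+\mathbb Ee^{-\rho|g|}$.

Finally, $\nabla L=\mathbb E\big[\big(\mathfrak S(-\langle w,X\rangle)-\frac{1+y}2\big)X\big]$. Gaussian integration by parts gives the formula, with $\phi(\rho)=\mathbb E|\mathfrak S'(\rho g)|$. ∎

### D.3 Counting margins

**Lemma D.3.** *Fix $1\le K\le N$. For all $w\in\mathcal W_K$ and $a\in\mathbb R$,*
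$$\mathbb P(\langle w,z\rangle\le a)\lesssim\hat{\mathbb P}(\langle w,z_i\rangle\le a+1)+K\Lambda/N.$$

*Proof.* Fewer than $K$ examples have $|\langle w_{>K},z_i\rangle|\ge1/2$. Otherwise Lemma D.1(c), applied to $K$ of them, would give $K/4\le Cc_0K$, which is false for small $c_0$. For a fresh example the same event has probability at most $N^{-2}$, because $\|w_{>K}\|_\Sigma^2\le c_0/\Lambda$. Now apply (T2) to the halfspaces $\{\langle w_{\le K},z\rangle\le a+1/2\}$. ∎

**Lemma D.4.** *Every $w$ with $\|w\|\le R_*\Lambda^{1/4}$ satisfies $\nu(w)\gtrsim\hat{\mathbb P}(\langle w,z_i\rangle\le2)\gtrsim1/(1+\rho)$.*

*Proof.* Take $K=\lceil(R_*\Lambda)^{2/\alpha}\rceil$. Then $w\in\mathcal W_K$ and $K\Lambda/N\lesssim1/(R_*\Lambda)$. Apply Lemma D.3 with $a=1$, and use $\mathbb P(|\langle w,X\rangle|\le1)\gtrsim1/(1+\rho)$. ∎

**Lemma D.5.** *Fix $s_0\in[\Lambda/N,1]$ and let $J=\lceil CNs_0\Lambda\rceil$. There is a vector $v$, supported on the first $J$ coordinates, such that $\langle v,w^*\rangle=0$, $\|v\|_\Sigma\le1$, and*
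$$\langle v,z_i\rangle\ge\mathbf 1\{s_i\le s_0\}-1/4\quad\text{for all }i.$$

*Proof.* Consider the vectors supported on the first $J$ coordinates and orthogonal to both $\theta_{\le J}$ and $\Sigma^{-1}\theta_{\le J}$. They form a subspace of dimension $D\ge J-2$. The projections $h_i$ of $y_i\xi_i$ on it are independent standard Gaussian vectors. They are independent of the set $S=\{i:s_i\le s_0\}$, and $|S|\lesssim Ns_0$.

Set $v=D^{-1}\Sigma^{-1/2}\sum_{j\in S}h_j$. Then $\langle v,w^*\rangle=0$ and
$$\langle v,z_i\rangle=\mathbf 1\{i\in S\}\frac{\|h_i\|^2}D+\frac1D\Big\langle h_i,\sum_{j\in S\setminus\{i\}}h_j\Big\rangle.$$
By Gaussian concentration, for all $i$ we have $\|h_i\|^2\ge7D/8$, and the last term is $O(\sqrt{|S|\Lambda/D})$. Likewise $\|v\|_\Sigma^2\lesssim|S|/D$. The claims follow for large $C$. ∎

### D.4 Gradient noise

**Lemma D.6.** *Fix $1\le K\le N$ and let $\varepsilon=K\Lambda/N$. For all $1\le k\le K$ and all $w\in\mathcal W_K$ with $\|w\|\le N$,*
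$$\|\zeta(w)_{>k}\|\lesssim\sqrt{\lambda_k\Lambda}\,\Big(\sqrt{\bar\nu(w)\varepsilon}+\varepsilon\Big).$$

*Proof.* Let $\mathcal U_k=\{u\in\mathcal W_k:u_{\le k}=0\}$. This is a ball of radius $\sqrt{c_0/(\lambda_k\Lambda)}$. By duality, it suffices to show that
$$\sup_{u\in\mathcal U_k}\big|(\hat{\mathbb E}-\mathbb E)\,\mathfrak S(\langle w,z\rangle)\langle u,z\rangle\big|\lesssim\sqrt{\bar\nu(w)\varepsilon}+\varepsilon.\tag{14}$$

*Discretizing.* Write $w=p+v$ with $p=w_{\le K}$ and $v\in\mathcal U_K$. Replace $p$ by its nearest point in an $N^{-2}$-net of size $e^{CK\Lambda}$. By Lemma D.1(a,c), this changes $\bar\nu$ and the left side of (14) by $O(N^{-2})$.

*Clipping.* Let $[x]$ be the projection of $x$ on $[-1,1]$. Replace the integrand by
$$f_{u,v}(z)=\mathfrak S\big(\langle p,z\rangle+[\langle v,z\rangle]\big)\,[\langle u,z\rangle].$$
As in Lemma D.3, this affects at most $2K$ examples and an event of probability at most $2N^{-2}$. The pointwise change is at most $2|\langle u,z\rangle|$. By Cauchy–Schwarz and Lemma D.1(c), both means change by $O(K/N)$.

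*Concentration.* Fix $p$ and $k$, and let $\sigma(z)=\mathfrak S(\langle p,z\rangle)$. Then $|f_{u,v}|\le\min\{1,e\sigma\}$. Moreover, $f_{u,v}(z)$ is $O(\sigma(z))$-Lipschitz in the pair $(\langle u,z\rangle,\langle v,z\rangle)$. The class is closed under negation, so symmetrization and (T3) give
$$\mathbb E\sup_{u,v}|(\hat{\mathbb E}-\mathbb E)f_{u,v}|\lesssim\sum_{l\in\{k,K\}}\sqrt{\frac{\mathbb E[\sigma^2\|z_{>l}\|^2]}{N\lambda_l\Lambda}}\lesssim\sqrt{\frac{K(\mathbb E\sigma+1/N)}N}.$$
The last step truncates $\|z_{>l}\|^2$ at $Cl\lambda_l\Lambda$, using its exponential tail at scale $l\lambda_l$.

Also $\mathbb Ef_{u,v}^2\lesssim\mathbb E\sigma$. Apply (T4) with $x$ a large multiple of $K\Lambda$, and take a union bound over $p$ and $k$. The supremum is then $O(\sqrt{\varepsilon\,\mathbb E\sigma}+\varepsilon)$. Finally, $\mathbb E\sigma\le e\,\bar\nu(p+v)+N^{-2}$, which proves (14). ∎
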